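# GENERIC BUT NOT PREVALENT UNIQUENESS OF MINIMIZERS FOR SECOND ORDER INFINITE HORIZON VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that a Baire generic integrand, in a complete space of second order integrands from continuum mechanics, has a unique minimal solution with a given initial state. We show that category cannot be replaced by measure. For every $N$, the set of integrands with at least $N$ minimal solutions from *every* initial state contains a translate of each compact subset of that space. We also characterize the integrands $f(w,p,r)$ of the space for which almost every continuous perturbation $\phi(w,p)$ vanishing at infinity gives uniqueness. The only obstruction is a suitably placed pair of corners in the variable $r$.

## 1. Introduction

Second order functionals on long intervals model the equilibria of materials which form periodic patterns [3, 5]. For a function $v$ of class $W^{2,1}$ write $X_v=(v,v')$ and
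$$I^f(t_1,t_2,v)=\int_{t_1}^{t_2}f(X_v(t),v''(t))\,dt .$$
The underlying problem, for states $x,z\in R^2$, is
$$I^f(0,T,v)\to\min,\qquad X_v(0)=x,\quad X_v(T)=z. \tag{P}$$
Its value is denoted by $U^f_T(x,z)$. The coordinates of a state are $(w,p)$.

We work in the setting of [12]. Fix $a_1,\dots,a_4>0$ and exponents with $1\le\beta<\alpha$, $\beta\le\gamma$, $\gamma>1$. The class $\mathfrak M$ consists of the functions $f(w,p,r)$ satisfying
$$f\ge a_1|w|^\alpha-a_2|p|^\beta+a_3|r|^\gamma-a_4, \tag{1.1}$$
$$f,\ f_p\in C^2,\qquad f_r\in C^3,\qquad f_{rr}>0, \tag{1.2}$$
$$\max\{f,|f_w|,|f_p|,|f_r|\}\le M_f(|w|+|p|)(1+|r|^\gamma) \tag{1.3}$$
with some increasing function $M_f$. Convergence $f_n\to f$ means that $f_n\to f$ locally uniformly and that $(|f_n|+1)/(|f|+1)\to1$ uniformly on $K\times R$ for each bounded $K\subset R^2$. The closure $\bar{\mathfrak M}$ of $\mathfrak M$ is completely metrizable.

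For $f\in\bar{\mathfrak M}$ let $\mu(f)$ be the infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,v)$ over $v\in W^{2,1}_{loc}([0,\infty))$. Such a function $v$ is *$(f)$-good* if $I^f(0,T,v)-\mu(f)T$ is bounded in $T$. It is *$(f)$-minimal* if $X_v$ is bounded and
$$I^f(0,T,v)=U^f_T(X_v(0),X_v(T))\quad\text{for all }T>0 .$$
Let $\Omega(v)$ be the set of limit points of $X_v(t)$ as $t\to\infty$. The integrand has the *asymptotic turnpike property* (ATP) if $\Omega(v)$ is the same for all good functions. Finally, let $n(f,x)$ be the number of $(f)$-minimal functions with $X_v(0)=x$.

Zaslavski [12] proved that for each $x$ the equality $n(f,x)=1$ holds on a residual subset of $\bar{\mathfrak M}$. He also proved that for a generic $f$ it holds for a generic $x$. We ask whether "generic" can be replaced by "almost every".

A subset of a Banach space is *Haar null* if it lies in a Borel set all of whose translates are null for one compactly supported Borel probability measure. Its complement is then called *prevalent* [2, 4]. For the closest related theorems the replacement is possible. Bernard [1] showed that Mañé's generic uniqueness of minimizing measures [6] is prevalent, and Morris [9] proved the corresponding statement in ergodic optimization. For the theorem of [12] the answer is negative.

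Adding a constant to an integrand does not change its good or minimal functions, so we apply all definitions also to $\bar{\mathfrak M}+R$. This class is stable under the addition of bounded continuous functions $\phi(w,p)$. Put
$$\mathcal N_N=\{g\in\bar{\mathfrak M}+R:\ g\text{ has (ATP) and } n(g,x)\ge N\text{ for every }x\in R^2\}.$$
By [12], the set $\mathcal N_2\cap\bar{\mathfrak M}$ is meager.

**Theorem 1.1.** *For each natural number $N$ and each compact set $\mathcal K\subset\bar{\mathfrak M}$ there is a continuous function $h:R^3\to[0,\infty)$ such that $\mathcal K+h\subset\mathcal N_N\cap\bar{\mathfrak M}$.*

Thus every compactly supported probability measure on $\bar{\mathfrak M}$ has a translate under which uniqueness fails almost surely, at all initial states at once.

The perturbations used in [12] have the form $\phi(w,p)$. For such perturbations we can locate the obstruction exactly. We say that $f$ has *opposite corners* if there are numbers
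$$w_-<w_+,\qquad r_+<0<r_- \tag{1.4}$$
such that $f(w_-,0,\cdot)$ is not differentiable at $r_-$ and $f(w_+,0,\cdot)$ is not differentiable at $r_+$. Let $C_0(R^2)$ be the Banach space of continuous functions vanishing at infinity.

**Theorem 1.2.** *Let $f\in\bar{\mathfrak M}$ have opposite corners and let $N$ be a natural number.*

1. *The set $\{\phi\in C_0(R^2): f+\phi\in\mathcal N_N\}$ is not Haar null.*
2. *For each $s\in(0,1]$ there are $\phi\in C_c(R^2)$ and $\epsilon>0$ such that $f+\phi+\chi\in\mathcal N_N$ whenever $\|\chi\|_{C^{0,s}(R^2)}\le\epsilon$.*

**Theorem 1.3.** *There is a Borel probability measure $\nu$ on $C_0(R^2)$, supported on a compact set of smooth functions, with the following properties for every $f\in\bar{\mathfrak M}+R$ without opposite corners.*

1. *For each $x\in R^2$ and $\nu$-almost every $\phi$, the integrand $f+\phi$ has (ATP) and $n(f+\phi,x)=1$.*
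2. *For $\nu$-almost every $\phi$, the set $\{x:n(f+\phi,x)=1\}$ is a $G_\delta$ set of full Lebesgue measure.*

The absence of opposite corners is preserved when an element of $C_0(R^2)$ is added to $f$. We therefore obtain the following criterion.

**Corollary 1.1.** *Let $f\in\bar{\mathfrak M}$ and $x\in R^2$. The set $\{\phi\in C_0(R^2):n(f+\phi,x)=1\}$ is prevalent if and only if $f$ has no opposite corners.*

For example, let $f=(w^2-1)^2-bp^2+W(r)$ with $b>0$. Uniqueness is prevalent if $W(r)$ is $r^2$, $r^2+|r|$ or $r^2+|r-1|$. It is not prevalent if $W(r)=r^2+|r-1|+|r+1|$. The positive case includes all of $\mathfrak M$, so the nonsmoothness in our examples is unavoidable. We do not claim that $h$ in Theorem 1.1, or $\phi$ in Theorem 1.2, can be taken small.

The mechanism is as follows. A minimal function is compared only with competitors of the same duration. If changing the phase along a periodic turnpike has a definite price, then functions with different costs and different phases can all be minimal. No tie between costs is involved. A steep enough potential $\phi(w,p)$ makes the phase rigid everywhere except at the two turning points of the periodic orbit, and there the corners decide.

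Several tools come from earlier work. Differentiation of a concave value function along lines is the method of [1, 9], and the free time action in Section 6 is Mañé's potential. Stabilizing a periodic orbit by a penalty depending on the distance from it is familiar from [10]. Proposition 6.2 extends to nonsmooth integrands a property established for $\mathfrak M$ in [7, Lemma B5]. The structure of minimal functions for $f\in\mathfrak M$ is studied in [8], and examples in that class are constructed in [13].

Theorems 1.1 and 1.2 are proved in Section 5, and Theorem 1.3 in Section 7.

## 2. Preliminaries

For bounded $K\subset R^2$ put $\|f\|_K=\sup_{x\in K,\,r\in R}|f(x,r)|/(1+|r|^\gamma)$. Let
$$W_*(r)=a_3(1+r^2)^{\gamma/2}+|r-1|+|r+1|,\qquad f_*=a_1(1+w^2)^{\alpha/2}+W_*(r).$$

**Proposition 2.1.** *Each $f\in\bar{\mathfrak M}$ is convex in $r$, has finite seminorms $\|f\|_K$, and satisfies*
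$$\sup_r\frac{|f(x,r)-f(z,r)|}{1+|r|^\gamma}\to0\quad\text{as }x\to z. \tag{2.1}$$
*Convergence in $\bar{\mathfrak M}$ is convergence in all these seminorms. The set $\bar{\mathfrak M}$ is convex and contains $f_*$. It is stable under the addition of $V(x)+kW_*(r)$, where $V\ge0$ is continuous and $k\ge0$.*

**Proof.** For $x\in K$ and large $|r|$, an integrand of $\mathfrak M$ is positive and comparable with $|r|^\gamma$. This passes to the closure and gives the assertions about the seminorms. Convexity in $r$ and (2.1) hold in $\mathfrak M$ by (1.2) and (1.3), and they pass to limits. So does the convexity of $\mathfrak M$. For the remaining assertions, mollify $V$ and replace $|r\pm1|$ by $(\epsilon+(r\pm1)^2)^{1/2}$. □

The next proposition collects known results. Their origins are [5, 7, 8, 11, 12] and the papers cited there, and we indicate where they appear in [12].

**Proposition 2.2.** *Let $g\in\bar{\mathfrak M}$.*

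(a) *The function $U^g_T(x,z)$ is finite and continuous in $(T,x,z)$. There is a continuous function $\pi^g$ such that the excess*
$$E^g(t_1,t_2,v)=I^g(t_1,t_2,v)-\mu(g)(t_2-t_1)-\pi^g(X_v(t_1))+\pi^g(X_v(t_2))$$
*is always nonnegative* [12, (1.7)].

(b) *A minimal function starts from every state. Minimal functions are good, and $X_v$ is bounded for every good $v$* [12, Section 1 and Proposition 2.4].

(c) *There is $S$ such that $\limsup_{t\to\infty}|X_v(t)|\le S$ for all $g'$ near $g$ and all $(g')$-good $v$* [12, Proposition 2.7].

(d) *If $g\in\mathfrak M$, there is a periodic good function. Moreover, a minimal function with the same initial state as a periodic minimal function coincides with it* [12, Section 1 and Corollary 2.1].

(e) *The set $\{(x,f):n(f,x)=1\}$ is a $G_\delta$ subset of $R^2\times\bar{\mathfrak M}$* [12, Section 5].

By (b) and (1.1), a good function satisfies $\sup_t\int_t^{t+1}|v''|^\gamma<\infty$. Hence $X_v$ is uniformly continuous.

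We use Tonelli's compactness and lower semicontinuity theorem without further comment. We also use that the cubic $k$ on $[0,\tau]$ with $X_k=0$ at one endpoint and $X_k=(w,p)$ at the other satisfies
$$|k''|\le6(|w|\tau^{-2}+|p|\tau^{-1}). \tag{2.2}$$
For a $C^1$ function $S$ of the state, put $\dot S(x,r)=pS_w(x)+rS_p(x)$. Then $\frac d{dt}S(X_v)=\dot S(X_v,v'')$.

## 3. Auxiliary results

**Proposition 3.1.** *There are $S_\infty\in C^\infty(R^2)$ and $C_0$ such that every $f\in\bar{\mathfrak M}$ satisfies*
$$f(x,r)-\dot S_\infty(x,r)\ge|x|+\tfrac12a_3|r|^\gamma-C_0 .$$

**Proof.** Put $\rho=(1+w^2+p^2)^{1/2}$, $\Sigma=wp\rho^{\beta-2}$ and $S_\infty=-(a_2+2)\Sigma$. Since $\beta\ge1$,
$$p\Sigma_w=p^2\rho^{\beta-4}(\rho^2+(\beta-2)w^2)\ge p^4\rho^{\beta-4}\ge\rho^\beta-2(1+|w|)\rho^{\beta-1},$$
and $|\Sigma_p|\le\beta|w|\rho^{\beta-2}$. We have $|w|\le\rho$ and $(\beta-1)\gamma/(\gamma-1)\le\beta$. Young's inequality therefore gives
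$$(a_2+2)|r\Sigma_p|\le\tfrac12a_3|r|^\gamma+C|w|\rho^{\beta-1}.$$
By (1.1),
$$f-\dot S_\infty\ge a_1|w|^\alpha+2\rho^\beta-C'(1+|w|)\rho^{\beta-1}+\tfrac12a_3|r|^\gamma-a_4 .$$
Finally, $C'(1+|w|)\rho^{\beta-1}\le\rho^\beta+C''(1+|w|)^\beta$ and $\beta<\alpha$. □

We now fix the curve which will become the turnpike. Given numbers as in (1.4), put $x_\pm=(w_\pm,0)$. Choose $Q\in C^\infty(R)$ which is positive on $(w_-,w_+)$, negative outside $[w_-,w_+]$, tends to $-\infty$ at infinity, and satisfies $Q'(w_\pm)=r_\pm$. Set
$$H(w,p)=\tfrac12p^2-Q(w),\qquad\Gamma=\{H=0\}.$$
Then $H$ is proper, $\nabla H\ne0$ on $\Gamma$, and
$$\dot H=p(r-Q'(w)).$$
The curve $\Gamma$ is the phase curve of a periodic solution $u$ of $u''=Q'(u)$. Denote its least period by $T$.

For small $d_0\in(0,1]$, the nearest point projection onto $\Gamma$ defines a smooth map $\theta$ from $\mathcal T=\{|H|\le d_0\}$ to $R/TZ$ such that
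$$\theta(X_u(t))=t,\qquad|x-X_u(\theta(x))|\le C|H(x)|. \tag{3.1}$$
In particular,
$$\dot\theta(x,Q'(w))=1\ \text{ on }\Gamma,\qquad\dot\theta(x_\pm,r)=r/r_\pm. \tag{3.2}$$
The distance from $0$ in $R/TZ$ is denoted by $\|\cdot\|$.

The following proposition turns information on $\Gamma$ into an inequality near $\Gamma$. It requires no regularity in $x$ beyond continuity.

**Proposition 3.2.** *Let $\mathcal G$ be a set of continuous functions on $\mathcal T\times R$ which is compact for locally uniform convergence. Assume that each $G\in\mathcal G$ is convex in $r$ and satisfies*
$$G\ge\kappa|r|^\gamma-C,\qquad G(x,Q'(w))=0\ \text{ on }\Gamma,\qquad G(x_\pm,\cdot)\ge0,$$
*where $\kappa,C>0$ do not depend on $G$. Let $\epsilon,\eta\in(0,1]$.*

*Then there are $d_1\in(0,d_0)$, $C'>0$ and a continuous function $\omega:[0,d_1]\to[0,\epsilon]$ with $\omega(0)=0$ for which the following holds. For each $G\in\mathcal G$ there is $B\in C(R^2)$, supported in $\mathcal T$, with $|B|\le|H|^{1/2}$. For every $v$ of class $W^{2,1}$ the function $B(X_v)$ is absolutely continuous, and almost everywhere*
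$$\Big|\frac d{dt}B(X_v)\Big|\le C'(1+|v''|), \tag{3.3}$$
$$\Big|\frac d{dt}B(X_v)\Big|\le\eta(1+|v''|)\quad\text{where }|H|>d_1, \tag{3.4}$$
$$G(X_v,v'')+\omega(|H|)-\frac d{dt}B(X_v)\ge|H|^{1/4}\quad\text{where }|H|\le d_1. \tag{3.5}$$
*Here $H$ is evaluated at $X_v(t)$.*

**Proof.** Let $G\in\mathcal G$ and $z=(w,p)\in\Gamma$. There is a number $b_z$ such that $G(z,r)\ge b_z\dot H(z,r)$ for all $r$. Indeed, if $p\ne0$, choose $b_zp$ in the subdifferential $\partial_rG(z,Q'(w))$. If $z=x_\pm$, choose $b_z=0$.

By the uniform superlinearity, $\min_r(G'(x,r)-b_z\dot H(x,r))$ is continuous in $(G',x)\in\mathcal G\times\mathcal T$. Apply a partition of unity near $\Gamma$, and then the compactness of $\mathcal G$. For each $n\ge1$ we obtain a finite set $\mathcal B_n\subset C_c^\infty(\operatorname{int}\mathcal T)$ and $d_n'\in(0,d_0)$ such that every $G\in\mathcal G$ has some $b_n\in\mathcal B_n$ with
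$$G(x,r)-b_n(x)\dot H(x,r)\ge-\frac\epsilon{2n}\qquad(|H(x)|\le d_n',\ r\in R). \tag{3.6}$$
Taking $r=Q'(w)\pm1$ shows that $|b_np|$ is bounded on $\{|H|\le d_n'\}$, uniformly in $n$ and $G$. Hence there is $r_0$, independent of $n$ and $G$, such that
$$G-b_n\dot H\ge1+|r|\qquad(|H|\le d_n',\ |r|\ge r_0). \tag{3.7}$$

Choose $M_n$ such that $|b|\le M_n$ and $|\dot b|\le M_n(1+|r|)$ for all $b\in\mathcal B_n$. Choose $d_1>d_2>\dots\to0$ with
$$d_n\le d_n',\qquad M_nd_n^{1/2}\le\eta2^{-n},\qquad(1+r_0)d_1^{1/2}+d_1^{1/4}\le\epsilon/2.$$
Let $J_n=\{s:d_{n+1}<|s|\le d_n\}$ and $k_n(s)=\int_0^s1_{J_n}$. Then $|k_n(s)|\le(d_n|s|)^{1/2}$. Define
$$B(x)=\sum_{n\ge1}b_n(x)k_n(H(x)).$$
The series converges uniformly and $|B|\le|H|^{1/2}$. Termwise differentiation gives
$$\frac d{dt}B(X_v)=\sum_nk_n(H)\dot b_n+\sum_n1_{J_n}(H)\,b_n\dot H\quad\text{a.e.}$$
Both sums vanish outside $\mathcal T$. The first is dominated by $\eta|H|^{1/2}(1+|v''|)$. The second has at most one nonzero term, is dominated by a constant multiple of $1+|v''|$, and vanishes where $|H|>d_1$. This justifies the differentiation and proves (3.3) and (3.4).

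Where $H\in J_n$, inequalities (3.6) and (3.7) give
$$G-\frac d{dt}B(X_v)\ge-\frac\epsilon{2n}-(1+r_0)|H|^{1/2}.$$
Choose a continuous $\omega:[0,d_1]\to[0,\epsilon]$ with $\omega(0)=0$ and
$$\omega(s)\ge\frac\epsilon{2n}+(1+r_0)s^{1/2}+s^{1/4}\qquad(d_{n+1}<s\le d_n).$$
Then (3.5) holds where $H\ne0$.

At almost every time when $H=0$, we have $\frac d{dt}B(X_v)=0$ and $v'(v''-Q'(v))=0$. Thus either $v''=Q'(v)$ or $X_v=x_\pm$. In both cases $G(X_v,v'')\ge0$, so (3.5) holds again. □

## 4. A stable non-uniqueness result

**Theorem 4.1.** *Let $\mathcal K\subset\bar{\mathfrak M}$ be compact, $f_0\in\mathcal K$, and let $N$ be a natural number. Assume that there are numbers as in (1.4), numbers $\xi_\pm$ and $\delta>0$ such that*
$$[\xi_\pm-\delta,\xi_\pm+\delta]\subset\partial_rf(x_\pm,r_\pm)\quad\text{for all }f\in\mathcal K. \tag{4.1}$$
*Then there are $\phi\in C_c(R^2)$ and a neighborhood $\mathcal K'$ of $f_0$ in $\mathcal K$ such that $f+\phi\in\mathcal N_N$ for all $f\in\mathcal K'$.*

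**Proof.** We use $Q,H,\Gamma,u,T,\theta$ from Section 3.

*Step 1. A second cycle.* Obtain $\tilde Q$ by adding to $Q$ a small nonzero function $q\ge0$ in $C_c^\infty((w_-,w_+))$. The curve $\tilde\Gamma=\{p^2/2=\tilde Q(w)\}$ passes through $x_-$ and is the phase curve of a periodic solution $\tilde u$ of $\tilde u''=\tilde Q'(\tilde u)$. Its period is
$$2\int_{w_-}^{w_+}(2\tilde Q)^{-1/2}dw=T-\sigma,\qquad\sigma>0.$$
Take $q$ so small that $N\sigma\le T$. Fix constants
$$c=\tfrac12\delta\min\{|r_-|,|r_+|\},\qquad0<\epsilon\le\tfrac12,\qquad10\epsilon TN<c\sigma. \tag{4.2}$$
On $\Lambda=\Gamma\cup\tilde\Gamma$ define $\mathsf r(x)=Q'(w)$ for $x\in\Gamma$ and $\mathsf r(x)=\tilde Q'(w)$ for $x\in\tilde\Gamma$. At common points $q=0$, hence $q'=0$. So $\mathsf r$ is well defined and continuous.

*Step 2. Making both cycles almost optimal.* For $z\in\Lambda$ choose $\xi_z\in\partial_rf_0(z,\mathsf r(z))$, with $\xi_{x_\pm}=\xi_\pm$. For $x\in\Lambda$ near $z$, the inequality
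$$f_0(x,r)-f_0(x,\mathsf r(x))\ge\xi\,(r-\mathsf r(x))-\epsilon\qquad(r\in R) \tag{4.3}$$
holds with $\xi=\xi_z$. A partition of unity gives a smooth function $\xi(x)$ with $\xi(x_\pm)=\xi_\pm$ for which (4.3) holds on all of $\Lambda$.

Choose a smooth function $S$ equal to $\int_0^p\xi(w,p')dp'$ near $\Lambda$ and to $S_\infty$ outside a compact set. Put $F_f=f-\dot S$. By Proposition 3.1 and (1.1),
$$F_f\ge|x|+\tfrac12a_3|r|^\gamma-C\qquad(f\in\mathcal K).$$
Let $D\supset\Lambda\cup\mathcal T$ be a closed disc outside which $F_f\ge1$ for all $f\in\mathcal K$.

The function $m(x)=\min_rF_{f_0}(x,r)$ is continuous. By (4.3), the function $F_{f_0}(x,\mathsf r(x))-m(x)$ on $\Lambda$ has a continuous extension $e:R^2\to[0,\epsilon]$. Take a continuous $\zeta:R^2\to[0,1]$, equal to $1$ on $D$ and supported in a larger closed disc $D'$. Set $\phi_0=-\zeta(m+e)$. Then
$$F_{f_0}+\phi_0\ge-\epsilon,\qquad(F_{f_0}+\phi_0)(x,\mathsf r(x))=0\ \text{ on }\Lambda. \tag{4.4}$$

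For $f\in\mathcal K$ let $\ell_f(t)=(F_f+\phi_0)(X_u(t),u''(t))$, and let $\lambda_f$ be its mean over a period. Take $\zeta_0\in C_c^\infty((-d_0,d_0))$ equal to $1$ near $0$, and define
$$A_f(x)=\zeta_0(H(x))\int_0^{\theta(x)}(\ell_f-\lambda_f)\,dt,\qquad G_f=F_f+\phi_0-\lambda_f-\dot A_f .$$
The function $A_f$ is well defined, of class $C^1$, and supported in $\mathcal T$. Both $\lambda_f$ and $A_f\in C^1$ depend continuously on $f$ and vanish for $f=f_0$.

By Proposition 2.1, (4.1) and (4.4), there is a compact neighborhood $\mathcal K'$ of $f_0$ in $\mathcal K$ on which
$$G_f\ge\max\{-2\epsilon,\ \tfrac14a_3|r|^\gamma-C\},\qquad G_f\ge\tfrac12\ \text{ for }x\notin D', \tag{4.5}$$
$$G_f(x,\mathsf r(x))=0\ \text{ on }\Gamma,\qquad G_f(x,\mathsf r(x))\le\epsilon\ \text{ on }\tilde\Gamma, \tag{4.6}$$
$$G_f(x_\pm,r)\ge\tfrac12\delta|r-r_\pm|. \tag{4.7}$$

*Step 3. Putting a price on the phase.* By (4.5) there is $\eta\in(0,1]$ such that $G_f-\eta(1+|r|)\ge-3\epsilon$ for all $f\in\mathcal K'$. By (3.2), (4.2) and (4.5)–(4.7), the functions
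$$G_f^\pm=G_f\mp c(\dot\theta-1),\qquad f\in\mathcal K',$$
form a family to which Proposition 3.2 applies. This is where the corners are used. We obtain $d_1$, $\omega$ and functions $B_f^\pm$.

Choose $\phi_1\in C_c(R^2)$, with values in $[0,4\epsilon]$, such that
$$\phi_1=0\ \text{ on }\Gamma,\qquad\phi_1\ge\omega(|H|)\ \text{ on }\{|H|\le d_1\},\qquad\phi_1=4\epsilon\ \text{ on }D'\cap\{|H|\ge d_1\}.$$
The required perturbation is $\phi=\phi_0+\phi_1$.

Fix $f\in\mathcal K'$. Put $g=f+\phi$ and $P=S+A_f+\frac12(B_f^++B_f^-)$, and for any $v$ define
$$L_v=g(X_v,v'')-\lambda_f-\frac d{dt}P(X_v)=G_f+\phi_1-\frac12\frac d{dt}(B_f^++B_f^-)(X_v).$$
By (3.3), (3.4), (4.5) and the choice of $\eta$,
$$L_v\ge\tfrac18a_3|v''|^\gamma-C,\qquad L_v\ge\epsilon\ \text{ where }|H|>d_1. \tag{4.8}$$
With $Z=\frac12(B_f^+-B_f^-)$, the two inequalities (3.5) give
$$L_v\ge|H|^{1/4}+\Big|c(\dot\theta-1)+\frac d{dt}Z(X_v)\Big|\quad\text{where }|H|\le d_1. \tag{4.9}$$
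In particular $L_v\ge0$ almost everywhere.

Write $H(t)$ and $\theta(t)$ for the values at $X_v(t)$. If $|H(t)|\le d_1$ on $[t_1,t_2]$, then (4.9) and $|Z|\le|H|^{1/2}$ yield
$$\int_{t_1}^{t_2}L_v\ge c\,\|\theta(t_2)-\theta(t_1)-(t_2-t_1)\|+\int_{t_1}^{t_2}|H|^{1/4}-|H(t_1)|^{1/2}-|H(t_2)|^{1/2}. \tag{4.10}$$
Also, $L_v$ is bounded when $(X_v,v'')$ ranges over a bounded set. By (4.6),
$$L_u=0,\qquad\int_0^{T-\sigma}L_{\tilde u}\le5\epsilon T. \tag{4.11}$$

Since $L_u=0$, we have $\mu(g)\le\lambda_f$. Hence every $(g)$-good function satisfies $\int_0^\infty L_v<\infty$. Uniform continuity of $X_v$ gives $H(t)\to0$. By (4.10), $\theta(t)-t$ converges in $R/TZ$. Thus $\Omega(v)=\Gamma$, and $g$ has (ATP).

*Step 4. A problem with a penalized phase.* Fix $x\in R^2$. Let $\mathcal A$ be the set of $v\in W^{2,1}_{loc}([0,\infty))$ such that $X_v(0)=x$ and, for some $s(v)\in R/TZ$, $v(t)=u(t+s(v))$ for all large $t$. Put
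$$J(v)=\int_0^\infty L_v,\qquad J_s(v)=J(v)+c\|s(v)-s\|\qquad(s\in R/TZ).$$
Joining $x$ to $\Gamma$ by a cubic shows that $\inf_{\mathcal A}J<\infty$. We claim that each $J_s$ attains its minimum on $\mathcal A$.

We first show how to shorten a long stay near $\Gamma$. Let $|H(z)|\le d_1$ and $\tau=|H(z)|^{1/2}$. Adding a cubic to a translate of $u$, we can join $z$ to $X_u(\theta(z)+\tau)$ in time $\tau$. In the same way we can join $X_u(\theta(z)-\tau)$ to $z$. By (2.2) and (3.1), the integral of $L$ over either connection is at most $(C_1-1)\tau$, for a constant $C_1>1$.

Suppose that $|H(t)|\le d_1$ on $[t_1,t_2]$ and $t_2-t_1>4C_1$. There is $t_1'\in[t_1,t_1+2C_1]$ with
$$C_1|H(t_1')|^{1/2}\le y(t_1'),\qquad\text{where }y(t)=\int_t^{t_1+2C_1}|H|^{1/4}.$$
Otherwise $y>0$ and $-y'>(y/C_1)^{1/2}$ on $[t_1,t_1+2C_1)$. Integration gives $y(t_1)\ge C_1$, contrary to $y(t_1)<C_1|H(t_1)|^{1/2}\le C_1$. Similarly, there is $t_2'\in[t_2-2C_1,t_2]$ with
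$$C_1|H(t_2')|^{1/2}\le\int_{t_2-2C_1}^{t_2'}|H|^{1/4}.$$

Replace the part of $v$ on $[t_1',t_2']$ by three pieces: the connection from $X_v(t_1')$ to $\Gamma$, an arc of $u$ of duration less than $T$, and the connection from $\Gamma$ to $X_v(t_2')$. Translate the rest of $v$ in time accordingly.

The new part has duration at most $T+2$, congruent to $\theta(t_2')-\theta(t_1')$ modulo $T$. Hence $s(v)$ moves by the distance
$$\Delta=\|\theta(t_2')-\theta(t_1')-(t_2'-t_1')\|.$$
By (4.10) and the choice of $t_1',t_2'$, the value of $J$ decreases by at least $c\Delta$. So $J_s$ does not increase, and the interval $[t_1,t_2]$ has been replaced by one of length at most $4C_1+T+2$.

Now suppose $J(v)\le K$. By (4.8), the integrals $\int_t^{t+1}|v''|^\gamma$ are bounded in terms of $K$. By Hölder's inequality, crossing the compact region $\{d_1/2\le|H|\le d_1\}$ takes at least a fixed positive time. Therefore, whenever $|H(t)|>d_1$, the integral $\int_t^{t+1}L_v$ is at least a fixed positive number. All such times are consequently covered by a number of unit intervals which is bounded in terms of $K$.

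Apply the shortening to the complementary intervals, up to a time after which $v$ follows $u$. We obtain a function in $\mathcal A$, with no larger value of $J_s$, which follows a translate of $u$ after a time $T_*$ bounded in terms of $K$.

We may therefore choose a minimizing sequence for $J_s$ with a common $T_*$. For its members,
$$J(v)=I^g(0,T_*,v)-\lambda_fT_*+P(x)-P(X_v(T_*)).$$
Their second derivatives are bounded in $L^\gamma(0,T_*)$, and their phases lie in a compact circle. Tonelli's theorem proves the claim.

*Step 5. Counting.* A minimizer of $J_s$ is $(g)$-minimal. Indeed, its state is bounded. A modification on a bounded interval which keeps the duration and the end states preserves $s(v)$, and it changes $J$ by exactly the change in $I^g$.

Put $J_*=\inf_{\mathcal A}J$ and choose $v_*\in\mathcal A$ with $J(v_*)\le J_*+5\epsilon T$. For $j=0,\dots,N-1$, insert $j$ periods of $\tilde u$ into $v_*$ at a time when its state is $x_-$. The resulting function has phase $s_j=s(v_*)+j\sigma$. By (4.11), its value of $J$ is at most $J_*+5\epsilon TN$.

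Thus a minimizer $v_j$ of $J_{s_j}$ satisfies
$$c\|s(v_j)-s_j\|\le5\epsilon TN<c\sigma/2 .$$
The points $s_j$ are at mutual distance at least $\sigma$. Hence $v_0,\dots,v_{N-1}$ are distinct, and $n(g,x)\ge N$. Since $x$ was arbitrary, $g\in\mathcal N_N$. □

## 5. Proofs of Theorems 1.1 and 1.2

**Proof of Theorem 1.1.** Take $w_\pm=\pm1$ and $r_\pm=\mp1$. The sets $\partial_rf_*(x_\pm,r_\pm)$ are intervals of length $2$. The sets $\partial_rf(x_\pm,r_\pm)$ are bounded uniformly in $f\in\mathcal K$. Hence, for small $t_0>0$, the compact set
$$\{(1-t)f_*+tf:\ 0\le t\le t_0,\ f\in\mathcal K\}\subset\bar{\mathfrak M}$$
satisfies (4.1).

Apply Theorem 4.1 to this set with $f_0=f_*$. By the compactness of $\mathcal K$, there is a single $t\in(0,1)$ such that $(1-t)f_*+tf+\phi\in\mathcal N_N$ for all $f\in\mathcal K$. Put
$$h=t^{-1}\big((1-t)f_*+\phi+\sup|\phi|\big).$$
Then $f+h\in\bar{\mathfrak M}$ by Proposition 2.1. Multiplying an integrand by a positive number does not change its good or minimal functions, so $f+h\in\mathcal N_N$. □

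**Proof of Theorem 1.2.** Adding a function of $x$ does not affect $\partial_rf$. So (4.1) holds for every family of such perturbations of $f$.

Let $\nu$ be a compactly supported probability measure on $C_0(R^2)$. For a large constant $k$, the set $f+k+\operatorname{supp}\nu$ is a compact subset of $\bar{\mathfrak M}$. Theorem 4.1 gives $\phi$ and a nonempty relatively open set $O\subset\operatorname{supp}\nu$ with $f+\phi+O\subset\mathcal N_N$. Since $\nu(O)>0$, assertion 1 follows.

The closed unit ball of $C^{0,s}(R^2)$ is compact for locally uniform convergence. For assertion 2, apply Theorem 4.1 to $\{f+1+\chi:\|\chi\|_{C^{0,s}}\le1\}$ with $f_0=f+1$. □

## 6. Auxiliary results for Theorem 1.3

In this section $g\in\bar{\mathfrak M}+R$. A *minimizing loop* is a function $u$ on an interval $[0,T]$, $T>0$, with
$$X_u(0)=X_u(T),\qquad I^g(0,T,u)=\mu(g)T.$$
Constant functions are allowed. We identify a loop with its periodic extension. This extension has zero excess on every interval, so it is minimal and good.

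**Proposition 6.1.** *There exists a minimizing loop.*

**Proof.** We may assume $g\in\bar{\mathfrak M}$. Take $g_n\in\mathfrak M$ with $g_n\to g$, and periodic $(g_n)$-good functions $u_n$. By Proposition 2.2(c) we may assume $|X_{u_n}|\le S$. Let $T_n$ be the least period of $u_n$ if it exceeds $1$, and a period in $[1,2]$ otherwise.

Testing with a $(g)$-good function and using Proposition 2.1, we get $\limsup\mu(g_n)\le\mu(g)$. Hence the means of $|u_n''|^\gamma$ are bounded, and
$$0\le E^g(0,T_n,u_n)=I^g(0,T_n,u_n)-\mu(g)T_n=o(T_n).$$
If $T_n$ has a bounded subsequence, the continuity of $U^g$ gives $T\ge1$ and $z$ with $U^g_T(z,z)=\mu(g)T$. A solution of the corresponding problem (P) is the required loop.

Suppose that $T_n\to\infty$. If $X_{u_n}(t_1)=X_{u_n}(t_2)$ with $t_1<t_2$, the restriction of $u_n$ to $[t_1,t_2]$ is a minimizing loop for $g_n$. By Proposition 2.2(d), $t_2-t_1$ is then a period of $u_n$. Thus $X_{u_n}$ describes a Jordan curve.

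For a regular value $w$ of $u_n$, all crossings of the ray $\{w\}\times(0,\infty)$ have the same direction. The winding number about $(w,0)$ is at most $1$ in absolute value. So $u_n$ takes the value $w$ at most twice per period, and $\int_0^{T_n}|u_n'|\le4S$.

There are therefore unit intervals on which both the $g$-excess of $u_n$ and $\int|u_n'|$ tend to zero. A subsequence of the corresponding translates converges to a constant function with zero excess. □

**Proposition 6.2.** *Let $u$ be a minimizing loop and $z=(\max u,0)$. Assume that $u$ is constant or that $g(z,\cdot)$ is differentiable on $(-\infty,0)$. Then*
$$U^g_t(z,z)-\mu(g)t\to0\quad\text{as }t\to\infty. \tag{6.1}$$
*The same holds for $z=(\min u,0)$ if $g(z,\cdot)$ is differentiable on $(0,\infty)$.*

**Proof.** The second assertion follows from the first by the substitution $v\mapsto-v$. Normalize so that $\mu(g)=0$ and $X_u(0)=z$. Let $T$ be the duration of the loop and put $G=g(z,\cdot)$.

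By Proposition 2.2(a), $U^g_t(z,z)\ge0$ and $G(0)\ge0$. If $G(0)=0$, the constant function proves (6.1). So assume $G(0)>0$. Then $u$ is not constant, and the convex function $G$ is of class $C^1$ on $(-\infty,0)$.

For small $\tau>0$ put $r_\tau(t)=u''(\tau t)$, $0\le t\le1$, and
$$l(\tau)=|u'(\tau)|+|u(\tau)-u(0)|^{1/2}.$$
By (2.2), a cubic joins $z$ to $X_u(\tau)$ in time $l(\tau)$ with action at most $Cl(\tau)$. Since $u$ has zero excess, $I^g(0,\tau,u)\le Cl(\tau)$. This also holds if $l(\tau)=0$.

Fix $\xi\in\partial G(0)$. By $G(0)>0$, (1.1) and (2.1), there is $\kappa>0$ with $g(x,r)-\xi r\ge\kappa(1+|r|^\gamma)$ for all $r$ and all $x$ near $z$. Therefore
$$\kappa\Big(1+\int_0^1|r_\tau|^\gamma\Big)\le C'\frac{l(\tau)}\tau=C'\Big(\Big|\int_0^1r_\tau\Big|+\Big|\int_0^1(1-t)r_\tau\Big|^{1/2}\Big). \tag{6.2}$$
In particular, $r_\tau$ is bounded in $L^\gamma(0,1)$.

We claim that there is $M$ such that, for all small $\tau$, the set
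$$A_\tau=\{t:-M\le r_\tau(t)\le-1/M\}$$
has measure at least $1/M$. Otherwise, by the $L^\gamma$ bound, the negative part of $r_\tau$ tends to $0$ in $L^1$ along a sequence $\tau\to0$. A weak limit $r$ of this sequence is nonnegative. Since $u(\tau)\le u(0)$, it satisfies $\int_0^1(1-t)r\le0$. Hence $r=0$, which contradicts (6.2).

For small $|\eta|$ choose $k_\eta=(c_1+c_2t)1_{A_\tau}$ so that
$$(1+\eta)\int_0^1(r_\tau+k_\eta)=\int_0^1r_\tau,\qquad(1+\eta)^2\int_0^1(1-t)(r_\tau+k_\eta)=\int_0^1(1-t)r_\tau .$$
The Gram matrix of $1$ and $t$ on $A_\tau$ has a uniformly bounded inverse. Thus $k_\eta$ exists and, uniformly in $\tau$,
$$\sup|k_\eta|\le C|\eta|,\qquad\sup|k_\eta+k_{-\eta}|\le C\eta^2 .$$

Define $v_\eta$ on $[0,(1+\eta)\tau]$ by
$$X_{v_\eta}(0)=z,\qquad v_\eta''((1+\eta)\tau t)=r_\tau(t)+k_\eta(t).$$
Its final state is $X_u(\tau)$. Hence
$$\Delta_\eta:=I^g(0,(1+\eta)\tau,v_\eta)-I^g(0,\tau,u)\ge0 .$$
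By (2.1) and the differentiability of $G$,
$$\frac{\Delta_\eta}\tau=\eta\int_0^1G(r_\tau)+\int_{A_\tau}G'(r_\tau)k_\eta+o(\eta)+o_\tau(1).$$
Here $o(\eta)$ is uniform in $\tau$, and $o_\tau(1)\to0$ as $\tau\to0$. Adding the formulas for $\eta$ and $-\eta$, we get
$$0\le\Delta_\eta\le\Delta_\eta+\Delta_{-\eta}\le\tau\,(o(\eta)+o_\tau(1)).$$

Given $\epsilon>0$, choose first $\eta>0$ and then $\tau$ so small that $s=\eta\tau<\epsilon$ and $\Delta_\eta\le\epsilon s$. Completing $v_\eta$ by the rest of the loop gives $U^g_{T+s}(z,z)\le\epsilon s$.

Every large $t$ can be written as $j(T+s)+j'T+(T+s')$, with integers $j,j'\ge0$, $js\le T$ and $0\le s'<s$. Hence
$$\limsup_{t\to\infty}U^g_t(z,z)\le\epsilon T+\max_{0\le s'\le\epsilon}U^g_{T+s'}(z,z).$$
The right-hand side tends to $0$ with $\epsilon$. □

Define the free time action
$$\Phi^g(x,z)=\inf_{t>0}\big(U^g_t(x,z)-\mu(g)t\big).$$
It is finite by Proposition 2.2(a).

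**Proposition 6.3.** *Let $z$ be a state of a minimizing loop. Let $X_v(0)=x$, $t_k\to\infty$ and $X_v(t_k)\to z$. Then*
$$\Phi^g(x,z)\le\liminf_{k\to\infty}\big(I^g(0,t_k,v)-\mu(g)t_k\big). \tag{6.3}$$
*If $v$ is minimal and (6.1) holds, then the sequence on the right converges to $\Phi^g(x,z)$. In this case each arc of $v$ minimizes $\int(g-\mu(g))$ among all arcs with the same end states and any duration, including zero.*

**Proof.** Assume $\mu(g)=0$, and let $T$ be the duration of the loop. Both $U^g_T(X_v(t_k),z)$ and $U^g_T(z,X_v(t_k))$ tend to $0$. The first limit gives (6.3). If $v$ is minimal, then for each fixed $t>0$ and large $k$,
$$I^g(0,t_k,v)\le U^g_t(x,z)+U^g_{t_k-t-T}(z,z)+U^g_T(z,X_v(t_k)).$$
By (6.1) the right-hand side tends to $U^g_t(x,z)$. This proves the convergence. Replacing an arc of $v$ by a cheaper one of any duration would now produce a function violating (6.3). □

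## 7. Proof of Theorem 1.3

Choose nonzero nonnegative functions $\chi_j\in C_c^\infty(R^2)$ such that every nonzero nonnegative $\chi\in C_c(R^2)$ is a uniform limit of members of this sequence supported in $\operatorname{supp}\chi$. Let $\nu$ be the law of $\sum_j\epsilon_j\tau_j\chi_j$. Here the $\tau_j$ are independent and uniformly distributed on $[0,1]$, and the $\epsilon_j>0$ are so small that $\sum_j\epsilon_j\|\chi_j\|_{C^k}<\infty$ for every $k$.

Analytic sets are universally measurable. By Fubini's theorem, an analytic set is therefore $\nu$-null if, for some $j$, it meets every line parallel to $\chi_j$ in a countable set.

Fix $f$ without opposite corners and $x\in R^2$.

*Step 1. The minimizing loops.* The function $m(\phi)=\mu(f+\phi)$ on $C_0(R^2)$ is concave, nondecreasing and Lipschitz. Let $\mathcal D$ be the Borel set on which its two-sided derivatives $\partial_jm$ in all the directions $\chi_j$ exist. Then $\nu(\mathcal D)=1$.

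Let $\phi\in\mathcal D$ and let $v$ be $(f+\phi)$-good. Testing $m(\phi+s\chi_j)$ with $v$, for both signs of $s$, gives
$$\lim_{t\to\infty}\frac1t\int_0^t\chi_j(X_v)=\partial_jm(\phi).$$
The *occupation measure* of a function is the image of Lebesgue measure under its phase curve. The last formula shows that all minimizing loops of $f+\phi$ have the same normalized occupation measure. In particular, they have the same set of states $\Gamma(\phi)$. The formula also gives $\Gamma(\phi)\subset\Omega(v)$ for every good $v$. Finally, $\partial_jm(\phi)=0$ exactly when $\chi_j$ vanishes on $\Gamma(\phi)$.

*Step 2. Removing null sets.* Let $\mathcal Z_j$ be the set of $\phi\in\mathcal D$ with $\partial_jm(\phi)=0$ for which at least one of the following holds:

(i) $m(\phi-s\chi_j)<m(\phi)$ for all $s>0$;

(ii) two $(f+\phi)$-minimal functions starting from $x$ give different values of $\int_0^\infty\chi_j(X_v)$.

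The pairs $(\phi,v)\in C_0(R^2)\times C^1([0,\infty))$ for which $v$ is $(f+\phi)$-minimal form a Borel set, since $I$ is lower semicontinuous and $U$ is continuous. Hence $\mathcal Z_j$ is analytic.

Take any $\phi\in\mathcal D$ with $\partial_jm(\phi)=0$, and put $g_s=f+\phi+s\chi_j$. The concave nondecreasing function $s\mapsto\mu(g_s)$ is maximal at $0$. Its set $Y$ of maximum points is a closed half-line or the whole line. All parameters $s$ with $\phi+s\chi_j\in\mathcal Z_j$ belong to $Y$, and (i) can occur only at the endpoint of $Y$.

Let $u$ be a minimizing loop of $g_0$. Since $\chi_j(X_u)=0$, it is a minimizing loop of $g_s$ for all $s\in Y$. Since $f$ has no opposite corners, Proposition 6.2 provides a single state $z$ of $u$ at which (6.1) holds for all these $g_s$.

The function $s\mapsto\Phi^{g_s}(x,z)$ is finite on $Y$. It is concave there, as an infimum of affine functions. Let $s$ be an interior point of $Y$. For $s'<s$ in $Y$, the nonnegativity of the $g_{s'}$-excess shows that
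$$\int_0^\infty\chi_j(X_v)<\infty\quad\text{for every }(g_s)\text{-good }v. \tag{7.1}$$
Suppose also that $\phi+s\chi_j\in\mathcal D$ and that $v$ is $(g_s)$-minimal, with any initial state $x'$. Then $z\in\Omega(v)$ by Step 1, and Proposition 6.3 gives
$$\Phi^{g_{s'}}(x',z)\le\Phi^{g_s}(x',z)+(s'-s)\int_0^\infty\chi_j(X_v)\qquad(s'\in Y). \tag{7.2}$$
Thus, in the interior of $Y$, alternative (ii) can occur only at the countably many points where $s\mapsto\Phi^{g_s}(x,z)$ is not differentiable. We conclude that $\nu(\mathcal Z_j)=0$.

From now on fix $\phi\in\mathcal D\setminus\bigcup_j\mathcal Z_j$, and put $g=f+\phi$ and $\Gamma=\Gamma(\phi)$. For every $\chi_j$ vanishing on $\Gamma$, relations (7.1) and (7.2) hold with $s=0$. By (7.1) and uniform continuity, every good function satisfies $\Omega(v)=\Gamma$. So $g$ has (ATP).

*Step 3. Uniqueness outside $\Gamma$.* If $x'\in\Gamma$, the value $\Phi^{g_{s'}}(x',z)$ is attained by an arc of $u$, so it does not depend on $s'\in Y$. By (7.2) with $s'<0$, a minimal function starting from $x'$ has $\int_0^\infty\chi_j(X_v)=0$ for every $\chi_j$ vanishing on $\Gamma$. Hence a minimal function which reaches $\Gamma$ stays in $\Gamma$.

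Suppose that $x\notin\Gamma$ and that $v$ is minimal with $X_v(0)=x$. Let $t_v\in(0,\infty]$ be the first time at which $X_v$ reaches $\Gamma$. The map $X_v$ is injective on $[0,t_v)$. Indeed, by Proposition 6.3 a closed subarc would be a minimizing loop outside $\Gamma$.

Moreover, $X_v(t)$ approaches $\Gamma$ as $t\to t_v$. So $X_v$ is a homeomorphism of $[0,t_v)$ onto a relatively closed subset of $R^2\setminus\Gamma$. This subset is the support of the occupation measure of $v$ in $R^2\setminus\Gamma$.

By (7.1) this measure is locally finite. Since (ii) fails, it is the same for any two minimal functions $v_1,v_2$ starting from $x$. Therefore $X_{v_2}^{-1}\circ X_{v_1}$ is a homeomorphism of $[0,t_{v_1})$ onto $[0,t_{v_2})$ which preserves Lebesgue measure. It is the identity. Thus $v_1$ and $v_2$ coincide until they reach $\Gamma$, if they ever do.

*Step 4. Uniqueness on $\Gamma$.* It remains to show that a minimal function $v$ with values $X_v(t)\in\Gamma$ is determined by its initial state. This is clear if $\Gamma$ is a point.

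Otherwise every minimizing loop covers the nondegenerate range of $w$ on $\Gamma$ with bounded speed, so the durations of these loops have a positive lower bound. A minimizing loop with a self-intersection splits into two minimizing loops. After finitely many splittings we obtain a minimizing loop $u$, of duration $T$, for which $X_u:R/TZ\to\Gamma$ is a homeomorphism. In particular, the set $\{u'\ne0\}$ is dense.

Write $X_v(t)=X_u(\vartheta(t))$ with $\vartheta:[0,\infty)\to R$ continuous. Then $v=u\circ\vartheta$ and $v'=u'\circ\vartheta$. Hence $\vartheta'(t)=1$ whenever $u'(\vartheta(t))\ne0$. It follows that $\vartheta$ is nondecreasing. Indeed, if $\vartheta(t_1)>\vartheta(t_2)$ with $t_1<t_2$, choose an intermediate level at which $u'\ne0$. The last time in $[t_1,t_2]$ at which $\vartheta$ takes this value contradicts $\vartheta'=1$.

Let $t_1<t_2$ be such that $\Delta=\vartheta(t_2)-\vartheta(t_1)<T$. Follow $v$ on $[t_1,t_2]$ and then $u$ on $[\vartheta(t_2),\vartheta(t_1)+T]$. By Proposition 6.3 this is a minimizing loop. Its normalized occupation measure equals that of $u$. Evaluating both measures on the open arc $X_u((\vartheta(t_2),\vartheta(t_1)+T))$ gives
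$$\frac{T-\Delta}{T-\Delta+t_2-t_1}=\frac{T-\Delta}T .$$
Hence $\Delta=t_2-t_1$, and $v(t)=u(t+\vartheta(0))$ for all $t$. Together with Step 3 and Proposition 2.2(b), this gives $n(g,x)=1$ and proves assertion 1.

The map $\phi\mapsto f+\phi+\sup|\phi|$ is continuous and, up to a fixed constant, takes values in $\bar{\mathfrak M}$. By Proposition 2.2(e), the set $\{(x,\phi):n(f+\phi,x)=1\}$ is therefore a $G_\delta$ set. Assertion 2 now follows from assertion 1 and Fubini's theorem. □
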